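# A Square-Root Barrier for Overbooking on Three Flight Legs with Product-Specific Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Overbooking on an airline network is widely regarded as intractable once no-show rates vary by product. Over $\tau$ time periods, policies based on linear programs lose $O(\sqrt\tau)$ times the largest denied boarding penalty on a fixed network. We ask whether an efficient method can do better when the number of products and the time-varying request probabilities are arbitrary. The answer depends on the penalties. If the network and the number of distinct penalties are fixed, then any constant additive loss is achievable in polynomial time, for arbitrary product-specific no-show rates. If the penalties are product-specific, then for every $\delta>0$ it is PSPACE-hard to approximate the optimal expected profit within $\tau^{1/2-\delta}$, even with three flight legs and a common no-show rate. Unconditionally, a policy with such a loss can need a number of states that is exponential in a power of $\tau$. When no-show rates and penalties both vary by product, inverse-polynomial accuracy is PSPACE-hard on one flight leg with one seat.

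Keywords: Network revenue management, overbooking, no-shows, dynamic programming, computational complexity.

## Introduction

An airline that overbooks has to remember more than how many seats it has sold. Its cost at departure depends on how likely each reservation is to show up and how expensive each one is to turn away. Kunnumkal, Talluri and Topaloglu (2012) study a network model in which both quantities vary by product. They point to product-specific no-shows as the reason that the dynamic program is too large, and they replace it with linear programs whose error grows as the square root of the problem scale.

This leaves a basic question open. Is the square-root error a weakness of those linear programs, or must every tractable method incur it? The question is sharpest on a small network. Without overbooking, a fixed network can be solved exactly in polynomial time by tracking the remaining capacities, however many products there are. Any obstacle on such a network is therefore caused by overbooking.

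In this paper, we show that the square root is unavoidable, and that its cause is the penalties. Show-up probabilities can be summarized by a few power sums. Penalties cannot be summarized in any comparable way. An oversold flight turns passengers away in order of their penalties, so each penalty level behaves like a separate resource. A connecting passenger's place in that order shifts when another of her flights is oversold, and this shift links different levels to each other. We use these two effects to make three flight legs simulate a large multistage stochastic linear program.

Measuring money in units of the largest penalty, we obtain the following results. 1) On a network of three consecutive flight legs with any fixed common show-up probability, it is PSPACE-hard to approximate the optimal expected profit within $\tau^{1/2-\delta}$. The deterministic linear program achieves $\frac34\sqrt\tau$, so the exponent $1/2$ is exact. 2) On the same network, a policy with loss $\tau^{1/2-\delta}$ can need $2^{\tau^{\Omega(\delta)}}$ states. This requires no complexity assumption. 3) On any fixed network with a fixed number of distinct penalties, a dynamic program of polynomial size achieves any constant loss, whatever the show-up probabilities are. 4) With product-specific no-shows and penalties, the problem with a single seat has no fully polynomial approximation scheme unless P = PSPACE.

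These are worst-case results. The hard instances have time-varying demand, and their number of products grows with $\tau$.

## 1 Related work

Subramanian, Stidham and Lautenbacher (1999) give a dynamic program for overbooking one flight leg, and Talluri and van Ryzin (2004) discuss the common no-show rates and penalties that keep such programs one-dimensional. Bertsimas and Popescu (2003) formulate the deterministic linear program for networks, and Erdelyi and Topaloglu (2009) prove that it gives an upper bound. Erdelyi and Topaloglu (2010) decompose the network by flight legs and solve the resulting problems heuristically. Kunnumkal et al. (2012) and Dai, Kleywegt and Xiao (2019) obtain square-root losses.

Freund and Zhao (2023) obtain a bounded loss on one flight leg with product-specific no-shows, stationary demand and a common penalty. Their constant depends on the product parameters, and they raise the question of product-specific penalties. Our guarantees are against the optimal policy, rather than their clairvoyant benchmark, and are uniform over the product parameters. In particular, our lower bound does not exclude a bounded loss for a fixed set of products.

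Papadimitriou (1985) introduces games against nature, and Condon, Feigenbaum, Lund and Shor (1997) show that their values are PSPACE-hard to approximate. Papadimitriou, Pollner, Saberi and Wajc (2021) carry this over to online matching, where the number of resources grows with the input. Dyer and Stougie (2006) and Hanasusanto, Kuhn and Wiesemann (2016) study the hardness of general stochastic programs. For a single resource, Teng and Yang (2026) show that the exact online optimum of the prophet secretary problem is #P-hard. We are not aware of an earlier result that excludes a polynomially large additive error for overbooking on a fixed network.

We borrow three ideas. Our reductions start from the interactive proofs of Shamir (1992) and Shen (1992), and Shamir already observes that a verifier who can reread its coins needs little memory. Checking a long play through one random constraint, as in Section 6, follows Condon et al. (1997). Approximating sums of Bernoulli random variables through their moments is due to Daskalakis and Papadimitriou (2015) and Diakonikolas, Kane and Stewart (2016), and De (2018) applies it to a static knapsack problem. Section 4 adapts this technique, while our main contribution is Section 5.

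Section 2 states the model and Section 3 recalls the square-root guarantee. Section 4 treats a bounded number of penalties. Sections 5 and 6 prove hardness on three flight legs and on one.

## 2 Problem Formulation

We use the model of Kunnumkal et al. (2012). There are $m$ flight legs with integer capacities $c_i$, $n$ products and $\tau$ time periods. We let $a_{ij}=1$ if product $j$ uses leg $i$, and $a_{ij}=0$ otherwise. Each period brings at most one request, which is for product $j$ with probability $p_{jt}$. An accepted request pays $f_j$ and shows up with probability $q_{jt}$. Requests in different periods and all show-ups are independent. Denying boarding costs $\theta_j\in[0,1]$, and $0\le f_j\le\theta_jq_{jt}$. If $s_j$ reservations for product $j$ show up, then the airline pays

$$\Pi(s)=\min\Big\{\sum_j\theta_jw_j:\ \sum_ja_{ij}(s_j-w_j)\le c_i\ \ \forall i,\ \ 0\le w\le s,\ \ w\text{ integer}\Big\}.\tag{1}$$

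Let $V$ be the optimal expected profit. The *loss* of a policy is $V$ minus its expected profit. A policy *has $S$ states* if its decision and its next state depend only on the period, the current request, fresh randomness and a current state that takes $S$ values. The input lists rational data for each period, so its length is at least $\tau$.

We have $0\le\Pi(s+e_j)-\Pi(s)\le\theta_j$. We call a product *mandatory* if $f_j=\theta_jq_{jt}$ for all $t$. Modifying a policy to accept all mandatory requests, with its other decisions unchanged, cannot lower its expected profit.

## 3 Deterministic Linear Program

The deterministic linear program is

$$z_{DLP}=\max\Big\{\sum_{j,t}(f_jy_{jt}-\theta_jw_{jt}):\ \sum_{j,t}a_{ij}(q_{jt}y_{jt}-w_{jt})\le c_i\ \ \forall i,\ \ 0\le y_{jt}\le p_{jt},\ \ 0\le w_{jt}\le q_{jt}y_{jt}\Big\}.$$

Erdelyi and Topaloglu (2009) show that $V\le z_{DLP}$. The next result is the argument of Kunnumkal et al. (2012) with its constant made explicit.

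**Proposition 1** *A polynomial-time policy with one state earns at least $z_{DLP}-m\sqrt\tau/4$.*

**Proof** Take an optimal $(y,w)$. Accept a request with probability $y_{jt}/p_{jt}$, and mark it for denial with probability $w_{jt}/(q_{jt}y_{jt})$ if it shows up. Revenue net of the marked penalties has mean $z_{DLP}$. The unmarked show-ups on leg $i$ form a sum of $\tau$ independent Bernoulli variables with mean at most $c_i$. Their expected excess over $c_i$ is at most half their standard deviation, hence at most $\sqrt\tau/4$. Each excess passenger can be removed at a cost of at most one. □

## 4 A Moment-Based Dynamic Program

A *class* consists of the products with a given itinerary and penalty. A fixed network with a fixed number of distinct penalties has a bounded number of classes. Fares and show-up probabilities may vary freely within a class. We use the following lemma, whose proof is in Appendix A.

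**Lemma 2** *Let $S$ and $S'$ each be a sum of at most $\tau$ independent Bernoulli variables with parameters in $[0,1/2]$. Let $\lambda_k$ and $\lambda_k'$ be the sums of the $k$th powers of their parameters. If $h\ge4$ and $|\lambda_k-\lambda'_k|\le2^{-h}/\tau$ for $k=1,\ldots,h$, then $|\mathbb E\{g(S)\}-\mathbb E\{g(S')\}|\le Ce^{-h/C}$ for every 1-Lipschitz function $g$, where $C$ is an absolute constant.*

**Theorem 3** *Suppose that there are $d$ classes, and let $0<\epsilon<1/2$. We can compute $V$ within $\epsilon$, together with a policy that has loss at most $\epsilon$ and $(d\tau/\epsilon)^{O(d\log(d/\epsilon))}$ states. The running time is polynomial in this bound and the input length.*

**Proof** Split the reservations of each class into those with $q_{jt}\le1/2$ and the rest. Describe the first group by the parameters $q_{jt}$, and the second by its size and the parameters $1-q_{jt}$. Choose $h=O(\log(d/\epsilon))$ so that the bound in Lemma 2 is at most $\epsilon/(4d)$. Round the first $h$ powers of each parameter down to multiples of $2^{-h}/\tau^2$. The state consists of the $2dh$ rounded power sums and the $d$ group sizes. Accepting a request adds a known vector to the state, and there are at most $(2^h\tau^3+1)^{2dh}(\tau+1)^d$ states.

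In a forward pass, list the reachable states and keep one representative set of reservations for each. Give each terminal state the expected value of (1) for its representative, which we compute by enumerating the class totals of show-ups and denials. The function $\Pi$ depends only on these totals and is 1-Lipschitz in each. Applying Lemma 2 to the $2d$ independent groups in turn, the assigned cost is within $\epsilon/2$ of the true expected cost for every set of reservations with that state.

Thus the assigned costs change the expected profit of every policy by at most $\epsilon/2$. Backward induction on the states solves the modified problem exactly, and its optimal policy loses at most $\epsilon$ in the original one. □

## 5 Hardness on Three Flight Legs

Consider a route with legs 1, 2 and 3, on which every itinerary consists of consecutive legs. The following is our main result.

**Theorem 4** *Fix a rational $q\in(0,1]$ and $\delta\in(0,1/2)$. Consider instances on this route with $q_{jt}=q$ for all $j,t$, product-specific penalties and at most $\tau^\delta$ products.*

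*1) It is PSPACE-hard to approximate $V$ within $\tau^{1/2-\delta}$.*

*2) Unless PSPACE = BPP, no randomized polynomial-time policy has loss at most $\tau^{1/2-\delta}$ on all such instances.*

*3) There are such instances, with $\tau$ arbitrarily large, on which every policy with loss at most $\tau^{1/2-\delta}$ has at least $2^{\tau^{\Omega(\delta)}}$ states.*

We begin with a hard game, express it as a system of linear equations with random right sides, and then embed the system in the route.

### 5.1 A Path Game

A *path game* is played on a directed multigraph with layers $0,\ldots,R$. Layer 0 has one node, and every node before layer $R$ has an arc to the next layer. An arc into layer $r$ may carry a label $\omega_{r'}=0$ or $\omega_{r'}=1$ with $r'\le r$. In round $r$, a fair coin $\omega_r$ is revealed and the player then moves along an arc into layer $r$. She wins if every label on her path is true.

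**Lemma 5** *It is PSPACE-hard to distinguish path games that can be won surely from those that cannot be won with probability above $1/3$.*

**Proof** Take a quantified Boolean formula whose clauses have at most three literals. We may assume that each variable occurs at most three times, by introducing innermost existential copies and joining them to the original with a cycle of implications.

The protocol of Shen (1992) for this formula has a polynomial number $R_0$ of steps and works over any prime field. The verifier holds one claimed field element. In each step, the prover sends a univariate polynomial of degree at most three. The verifier tests an identity involving the claim, the values of the polynomial at 0 and 1, and at most one earlier challenge. It then draws a public challenge, and the value of the polynomial there becomes the new claim. At the end, it compares the claim with a product over the clauses, each factor of which depends on at most three challenges.

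A true formula is accepted surely. If challenges are drawn uniformly from $2^b$ field elements, then a false formula is accepted with probability at most $3R_0/2^b$. We take $2^b\ge9R_0$ and a field of size $O(R_0)$.

If it may reread its coins, the verifier only has to store a step counter, a rejection flag and a bounded number of field elements. These polynomially many configurations are the nodes. Messages of the prover are unlabeled arcs. Each challenge consists of $b$ coins revealed after the preceding message, and reading a coin is a choice between two oppositely labeled arcs. The other coins are never read. A rejecting configuration ends with two consecutive arcs labeled $\omega_1=0$ and $\omega_1=1$. The best winning probability equals the best acceptance probability. □

### 5.2 A Linear System

Let the game have $N$ arcs. Asymptotic notation refers to $N\to\infty$ with $q$ and $\delta$ fixed, uniformly over policies, and we take $N$ large by padding. Set

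$$P=N^7,\qquad X=P^{\lceil200/\delta\rceil},\qquad U=N^4.$$

We obtain the coins from demand fluctuations. Let $G$ be the least odd integer above $(N^3X/q)^2$, and let $Y_1,\ldots,Y_R$ be independent binomial$(G,1/2)$ variables. Put $\xi_r=q(Y_r-G/2)/X$ and $\omega_r=\mathbf 1\{\xi_r>0\}$. No value of $Y_r$ has probability above $1/\sqrt G$. This fact and Hoeffding's inequality give

$$\Pr\{|\xi_r|<1/2\}\le2/N^3,\qquad\Pr\{|\xi_r|>U\}\le2e^{-N^2}.\tag{2}$$

The variables of round $r$ are $\zeta_r\in[0,2U]$, $\beta_r\in[0,1]$ and $g_r^\pm\in[0,U]$, together with $\phi_e,v_e^\pm\in[0,1]$ for each arc $e$ into layer $r$. Let $\mathrm{in}(\cdot)$ and $\mathrm{out}(\cdot)$ be the sums of $\phi_e$ into and out of a node, with $\mathrm{in}=1$ at the start node. For an arc labeled $\omega_{r'}=1$ or $\omega_{r'}=0$, let $\ell_e$ be $\beta_{r'}$ or $1-\beta_{r'}$, respectively. The equations are

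$$\zeta_r+\xi_r=U\qquad\forall r,\tag{3}$$
$$\zeta_r+\beta_r+g_r^+-g_r^-=U+1/2\qquad\forall r,\tag{4}$$
$$\mathrm{out}(v)=\mathrm{in}(v)\qquad\text{for all nodes }v\text{ before layer }R,\tag{5}$$
$$\phi_e-v_e^++v_e^-=\ell_e\qquad\text{for all labeled arcs }e.\tag{6}$$

The cost is $\Gamma=\sum_ev_e^++N\sum_r(g_r^++g_r^-)$. Let $\Gamma_0=N\sum_r\mathbb E\{(|\xi_r|-1/2)^+\}$.

We give each variable a complement in the same round, with an equation saying that the two add up to their upper bound, and use the complements to remove negative coefficients. We now have $L=O(N)$ variables $x_l\in[0,U_l]$ and $K=O(N)$ equations

$$\sum_{l\in C_k}x_l+\tilde\xi_k=h_k,\qquad k=1,\ldots,K,\tag{7}$$

with $h_k\ge0$. We number them so that equation $K+1-r$ is (3) for round $r$. Thus $\tilde\xi_{K+1-r}=\xi_r$, and the other $\tilde\xi_k$ are zero.

Let $\mathrm{res}(x)$ be the sum of the absolute violations in (7). An *adapted assignment* is a random $x$ within the bounds whose variables of round $r$ are chosen after $\xi_r$ is revealed and before $\xi_{r+1}$ is.

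**Lemma 6** *1) If the game can be won surely, then some adapted assignment has $\mathbb E\{\Gamma\}\le\Gamma_0+o(1)$ and satisfies (7) whenever $\max_r|\xi_r|\le U$.*

*2) Given any adapted assignment, the player who picks outgoing arcs with probabilities proportional to $\phi_e$ loses with probability at most $\mathbb E\{\Gamma\}-\Gamma_0+P\,\mathbb E\{\mathrm{res}(x)\}+o(1)$. She takes a fixed arc if all these $\phi_e$ are zero.*

**Proof** Let $\beta_r^*$ be the point of $[0,1]$ nearest to $1/2+\xi_r$. By (2), $\beta^*=\omega$ except with probability $2/N^2$.

For the first part, truncate $\xi_r$ to $[-U,U]$, solve (3), set $\beta=\beta^*$ and let $\phi$ indicate the winning path. Use the smallest $g^\pm$ and $v^\pm$ that satisfy (4) and (6). Then $g_r^++g_r^-\le(|\xi_r|-1/2)^+$. The sum $\sum_ev_e^+$ is at most $N$, and it is zero when $\beta^*=\omega$.

For the second part, fix the coins and the assignment. Before the player leaves a node $v$, declare her to have lost with probability $1-\mathrm{out}(v)/\max\{\mathrm{in}(v),\mathrm{out}(v)\}$. By induction on the layers, she uses arc $e$ without such a declaration with probability at most $\phi_e$. Her losing probability is therefore at most the total violation in (5) plus the sum of $\phi_e$ over arcs with false labels.

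Up to the violations in (3) and (4), $g_r^++g_r^-$ is at least

$$|1/2+\xi_r-\beta_r|=(|\xi_r|-1/2)^++|\beta_r-\beta_r^*|.$$

The total violation in (3)-(6) is at most $K\,\mathrm{res}(x)$, and $NK\le P$. Hence

$$\Psi=\Gamma-N\sum_r(|\xi_r|-1/2)^++P\,\mathrm{res}(x)$$

is at least $\sum_ev_e^++N\sum_r|\beta_r-\beta^*_r|$ plus the violations in (5) and (6). In particular, $\Psi\ge0$. If arc $e$ has a false label about coin $r$, then $\phi_e\le v_e^++|\beta_r-\omega_r|$ up to the violation in (6). So $\Psi$ bounds the losing probability whenever $\beta^*=\omega$, and we take expectations. □

### 5.3 The Overbooking Instance

Let $W=1/(K+1)$, $\eta=P^{-15}$ and $M=PX$. There are three kinds of products.

* *Through product* $(k,l)$, for $0\le k\le K$ and $1\le l\le L$, has penalty $kW+l\eta$. It uses legs 1 and 2. It also uses leg 3 if $k\ge1$ and $l\in C_k$.
* *Relay product* $(k,l)$, for $0\le k<K$ and $1\le l\le L$, has the same penalty and uses only leg 1.
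* *Bulk product* $i$ is mandatory and uses only leg $i$. Its penalty is $\Theta_i$, where $\Theta=(KW,W,1)$.

The horizon begins with $R$ rounds. Round $r$ starts with $G$ periods, each of which brings a request for bulk product 3 with probability $1/2$. The number of these requests is $Y_r$. Then, for every variable $l$ of round $r$ and every $k$, each through or relay product $(k,l)$ is surely requested $\lfloor U_lX/q\rfloor$ times. There are $O(N^6X)\le M/2$ through and relay requests in all.

After the rounds, bulk product $i$ is requested with probability $1/2$ in each of $\sigma_i^2$ periods, where $\sigma_1=\sigma_3=XP^{100}$ and $\sigma_2=XP^{200}$. Thus $X^2\le\tau\le2X^2P^{400}$, which is polynomial in $N$, and $n=O(N^2)\le\tau^\delta$. Our unit of profit is $\gamma=XP^{-170}$. Since $\tau^\delta\ge P^{400}$, we have

$$\tau^{1/2-\delta}=o(\gamma).\tag{8}$$

Let $z_{kl}$ and $z'_{kl}$ be $q/X$ times the numbers of accepted requests for the through and relay products $(k,l)$. Under any policy, $x_l=z_{0l}$ is an adapted assignment. Let $\Delta$ be the largest absolute violation in the equations

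$$z_{kl}+z'_{kl}=U_l,\qquad z_{k+1,l}+z'_{kl}=U_l\qquad(0\le k<K,\ 1\le l\le L),\tag{9}$$

$$\sum_lz_{Kl}=\tfrac12\sum_lU_l,\qquad\sum_{l\in C_k}z_{kl}+\tilde\xi_k=h_k\qquad(1\le k\le K).\tag{10}$$

**Lemma 7** *We can compute in polynomial time capacities, fares $f_j\in[0,q\theta_j]$ and a number $V_0$ with the following property. Every policy that accepts all bulk requests has expected profit*

$$V_0-\gamma\,\mathbb E\{\Gamma(x)\}-\mathbb E\{Q\}+o(\gamma),$$

*where the random variable $Q$ satisfies $\gamma P^9\Delta^2/48\le Q\le\gamma P^{27}\Delta^2$.*

We defer the proof to Appendix B and describe the idea here. The late bulk demand makes the expected cost on a leg nearly quadratic in the number of passengers above each penalty level. Leg 2 is oversold about half of the time, and this lowers the effective penalty of every through product by $W$. Leg 1 therefore compares relay product $(k,l)$ sometimes with through product $(k,l)$ and sometimes with $(k+1,l)$. This gives (9), which copies each variable to all values of $k$.

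Leg 3 is oversold so rarely that penalty differences of order $\eta$ do not matter on it. It sees only the sum over $C_k$, which gives the last equations in (10). Finally, the quadratic cost acts as a scoring rule, which makes the airline record each demand fluctuation $\xi_r$ in its own bookings.

### 5.4 Proof of Theorem 4

Let $V^*=V_0-\gamma\Gamma_0$. Suppose that the game can be won surely. Take the assignment $x$ from the first part of Lemma 6. Accept $\lfloor Xx_l/q\rfloor$ requests for each through product $(k,l)$ and $\lfloor X(U_l-x_l)/q\rfloor$ for each relay product. The variables come in complementary pairs, so $\sum_lx_l=\frac12\sum_lU_l$. Hence $\Delta\le P/X$ outside an event of exponentially small probability, on which $\Delta$ is still polynomially bounded. Lemma 7 gives

$$V\ge V^*-o(\gamma).\tag{11}$$

Now take any game and any policy, modified to accept all bulk requests. By (9), $|z_{kl}-x_l|\le2K\Delta$, so $\mathrm{res}(x)\le K(1+2KL)\Delta\le P\Delta$. It follows that

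$$P\,\mathrm{res}(x)\le P^2\Delta\le P^9\Delta^2/48+12P^{-5}\le Q/\gamma+o(1).$$

By Lemma 7 and the second part of Lemma 6, the expected profit of the policy is at most

$$V^*-\gamma\Pr\{\text{the associated player loses}\}+o(\gamma).\tag{12}$$

In the two cases of Lemma 5, we thus have $V\ge V^*-o(\gamma)$ and $V\le V^*-2\gamma/3+o(\gamma)$. Together with (8), this proves the first part.

For the second part, the matrix $(a_{ij})$ is an interval matrix, so (1) can be solved as a linear program. Profits lie in $[-\tau,\tau]$. Polynomially many simulations of a policy therefore estimate its expected profit within one, with high probability. A policy with loss $o(\gamma)$ would then distinguish the two cases.

For the third part, use a game with $2H$ rounds and one node in each layer. Each of the first $H$ rounds has one unlabeled arc. Round $H+r$ has two arcs, labeled $\omega_r=0$ and $\omega_r=1$. This game can be won surely. By (8), (11) and (12), a policy with loss at most $\tau^{1/2-\delta}$ yields a player who wins with probability $1-o(1)$.

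Her last $H$ moves depend on $\omega_1,\ldots,\omega_H$ only through the state of the policy at the end of round $H$. With $S$ states, she therefore wins with probability at most $S/2^H$. Thus $S\ge2^{H-1}$, where $H=N/3$ and $\tau=N^{O(1/\delta)}$. □

## 6 Hardness on a Single Flight Leg

Decomposition methods require the solution of single-leg problems. The next result shows that these are hard to solve accurately when show-up probabilities and penalties both vary. With a common penalty, Theorem 3 attains the same accuracy in quasi-polynomial time.

**Theorem 8** *Fix $\delta>0$. With one flight leg of capacity one, and product-specific show-up probabilities and penalties, it is PSPACE-hard to approximate $V$ within $\tau^{-\delta}$. In particular, there is no fully polynomial approximation scheme unless P = PSPACE.*

**Proof** In a path game, let the player choose a bit $\phi_e$ for each arc in its round, and charge her $\sum_v(\mathrm{out}(v)-\mathrm{in}(v))^2$, over the nodes before layer $R$, plus the number of chosen arcs with false labels. This charge is a nonnegative integer that vanishes exactly on winning paths. By Lemma 5, it is PSPACE-hard to tell whether its least expected value is zero or at least $2/3$.

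Write the coins and the arc bits, in order of play, as $y_1,\ldots,y_H$. The negative of the charge is an affine function plus a polynomial number $E$ of terms $\pm y_ay_b$, with repetitions allowed.

Each product will have an integer size $s_j\ge1$ and a level $\ell_j\in\{0,\ldots,H+1\}$. Its show-up probability is $\epsilon s_j$ and its penalty is $\theta_j=1/2+\lambda\ell_j$. If at most two passengers show up, then (1) equals the sum over pairs of show-ups of the smaller penalty. Using this sum in all cases changes the expected cost by at most $(\epsilon\sum_js_j)^3$.

Let $x_u$ be the total size accepted at levels $u$ and above. Give each product that is not mandatory the fare $\epsilon^2[s_j(\hat x-\theta_js_j)/2+\lambda r_j]$, where we choose $\hat x$ and $r_j$ below. Up to the error above and a known constant, the expected profit is $\epsilon^2$ times the expectation of

$$-\tfrac14(x_0-\hat x)^2+\lambda\Big[\sum_{j\text{ accepted}}r_j-\tfrac12\sum_{u\ge1}x_u^2\Big].\tag{13}$$

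Let $D=20E$ and $t_e=1+D+D^2+D^3+eD^7$. Let $\Omega\ge D^9$ be a large integer and $\hat x=5(H+1)\Omega+H$. Requests arrive in three phases.

1. Each bit $y_a$ is a product of size one and level $a$. It is mandatory and requested with probability $1/2$ if $y_a$ is a coin. Otherwise it is surely requested.
2. One term $e\in\{1,\ldots,E\}$ is drawn uniformly, through a request for a mandatory product of level zero and size $(H+1)(\Omega-t_e)$.
3. There are sure requests for $H$ fillers of size one and level zero, and for products $(k,i)$ with $1\le k\le2E$ and $1\le i\le4$. These have size $(H+1)(\Omega+c_{ki})$, where
$$c_{ki}=D^{i-1}+kD^{i+3}\mathbf 1\{i\le3\}-kD^{i+2}\mathbf 1\{i\ge2\}+\lceil k/2\rceil D^7\mathbf 1\{i=1\}.$$

Suppose that $x_0=\hat x$. Reducing modulo $H+1$ shows that exactly $H$ products of size one are accepted. Exactly four products $(k,i)$ are then accepted, and their numbers $c_{ki}$ add up to $t_e$. Comparing coefficients of the powers of $D$, there is one product for each $i$, all four have the same $k$, and $\lceil k/2\rceil=e$. Thus the airline can reach $\hat x$ in every scenario, and doing so amounts to choosing one of the two *bundles* $k=2e-1$ and $k=2e$. For small $\lambda$, reaching $\hat x$ is optimal in (13).

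For the term $\pm y_ay_b$, start with the levels $(a,a,b,b)$ in both bundles. We *spread* $a$ by replacing the levels $(a,a)$ with $(a-1,a+1)$. Put $F=(H+1)\Omega$. The quantity $\frac12\sum_{u\ge1}x_u^2$ has a part due to the bundle alone, which we cancel through $r_j$ for its first product. The rest is

$$F\sum_{a'}y_{a'}\sum_{i=1}^4\min\{\ell_{ki},a'\},$$

up to an error bounded by a polynomial that does not involve $\Omega$. Spreading $a$ lowers this expression by exactly $Fy_a$.

For a term $-y_ay_b$, spread $a$ in one bundle and $b$ in the other. The better bundle gains $F(y_a+y_b-y_ay_b)$. For a term $+y_ay_b$, spread neither in one bundle. In the other, spread both and lower $r_j$ by $F$ for its first product. The better bundle gains $F(y_a+y_b-1)^+=Fy_ay_b$.

We average over $e$ and choose $r_j$ for the arc bits to correct the linear terms. Linear terms in the coins have known means, and all remaining $r_j$ are zero. The best expected value of the bracket in (13) is now a known constant minus $F/E$ times the least expected charge, up to the stated error.

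Choose $\Omega$, then $1/\lambda$, and then $1/\epsilon$ as sufficiently large polynomials. The errors total less than $\epsilon^2\lambda F/(10E)$, the probabilities and penalties are at most one, and $0\le f_j\le\theta_j\epsilon s_j$. The two cases are thus separated by an inverse polynomial, which exceeds $2\tau^{-\delta}$ after we add empty periods. Since $V\le1$ with one seat, a fully polynomial approximation scheme would achieve this accuracy. □

## 7 Conclusions

We determined the best exponent of the additive loss that a polynomial-time policy can guarantee on a three-leg route in the model of Kunnumkal et al. (2012). It is $1/2$ unless PSPACE = BPP, and the deterministic linear program attains it. The barrier disappears when the number of distinct penalties is bounded, however much the no-show rates vary. Our dynamic program for that case establishes tractability, but its exponents are too large for direct use. On one or two flight legs with product-specific penalties, it remains open whether a loss of $\tau^{1/2-\delta}$ is achievable in polynomial time.

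## A Appendix: Proof of Lemma 2

Here $C$ denotes absolute constants. Let $\lambda=\max\{\lambda_1,\lambda_1'\}$ and $\varphi(w)=\mathbb E\{(1+w)^S\}$, and define $\varphi'$ from $S'$ in the same way. Then

$$\psi(w)=\frac{\varphi(w)-\varphi'(w)}w=\sum_{y\ge0}\big(\Pr\{S>y\}-\Pr\{S'>y\}\big)(1+w)^y.$$

Let $\psi^*$ be the maximum of $|\psi|$ on the circle $|1+w|=1$. Each coefficient above is at most $\psi^*$ in absolute value. By Chebyshev's inequality, it is also at most $C\lambda/(y-\lambda)^2$ when $|y-\lambda|\ge2$. Summing over $y$ gives $|\mathbb E\{g(S)\}-\mathbb E\{g(S')\}|\le C(\psi^*+\sqrt{\lambda\psi^*})$. It remains to show that $(\lambda+1)\psi^*\le Ce^{-h/C}$.

For $|w|\le1$, we have $\log\varphi=\sum_k(-1)^{k-1}\lambda_kw^k/k$ and $\lambda_k\le2^{1-k}\lambda$. Using $|e^a-e^b|\le\max\{|e^a|,|e^b|\}|a-b|$, we get

$$|\psi(w)|\le2^{-h}\max\{|\varphi|,|\varphi'|\}\,\big(h/\tau+2\lambda|w|^h\big).\tag{14}$$

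Suppose that $\lambda\ge h/40$. On the circle $|1+w|=1$, the identity $|1+qw|^2=1-q(1-q)|w|^2$ gives $|\varphi|,|\varphi'|\le Ce^{-\lambda|w|^2/4}$. Where $|w|\le1$, (14) and $h\ge4$ give $(\lambda+1)|\psi|\le Ch2^{-h}$. Where $|w|\ge1$, we have $(\lambda+1)|\psi|\le Ce^{-\lambda/8}$. Both bounds suffice.

Suppose that $\lambda<h/40$. Then $|\psi|\le2h2^{-h}e^\lambda$ on $|w|=1$ by (14), and $|\psi|\le e^{4\lambda}$ on $|w|=4$. Hadamard's three circles theorem and the maximum principle give $|\psi|\le\sqrt{2h}\,2^{-h/2}e^{h/16}$ on the disk $|w|\le2$, which contains the circle $|1+w|=1$. □

## B Appendix: Proof of Lemma 7

**Capacities** The number of show-ups among the late requests for bulk product $i$ is a binomial$(\sigma_i^2,q/2)$ variable $T_i$. We choose integers $\bar c_i$ and put $B_i=T_i-\bar c_i$. Let

$$\rho_1=P^{-145}/X,\qquad\rho_3=P^{-160}/X,$$

so that $\rho_1\eta=\rho_3$ and $\rho_3X^2=\gamma P^{10}$.

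For $i=1,3$, let $\bar c_i$ be the least integer above the mode with $\Pr\{T_i=\bar c_i\}\le\rho_i$. The mode has probability of order $1/\sigma_i$, which exceeds $\rho_i$, and $\bar c_i$ lies within $1/\rho_i$ of it. Within distance $M+1$ of $\bar c_i$, consecutive binomial probabilities therefore have ratio $1+O(1/(\rho_i\sigma_i^2))$. Hence

$$\Pr\{B_i=y\}=\rho_i\big(1+O(P^{-39})\big)\qquad\text{for }|y|\le M.\tag{15}$$

For any $a\ge1$, Chebyshev's inequality gives $\Pr\{B_i>-M\}=O(a\rho_i\sigma_i+a^{-2})$. Choosing $a=(\rho_i\sigma_i)^{-1/3}$, we get

$$\Pr\{B_1>-M\}=O(P^{-30}),\qquad\Pr\{B_3>-M\}=O(P^{-40}).\tag{16}$$

Let $\bar c_2=\lfloor\mathbb E\{T_2\}\rfloor$. Then $\Pr\{|B_2|<M\}=O(P^{-199})$. By the central limit theorem, $\pi_0=\Pr\{B_2\le0\}$ and $\pi_W=\Pr\{B_2>0\}$ both exceed $1/3$.

We set $c_1=\bar c_1$, $c_2=\bar c_2$ and $c_3=\bar c_3+\lfloor qGR/2\rfloor$. All three exceed $M$. Let $Z$ be the number of show-ups among the bulk requests in the rounds, minus $\lfloor qGR/2\rfloor$. The $B_i$ are independent of each other, of $Z$ and of the through and relay show-ups. By Hoeffding's inequality, $|Z|>M/2$ has exponentially small probability. All quantities below are polynomially bounded, so this event contributes $o(\gamma)$.

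**Expansion of the Denied Boarding Cost** An interval matrix is totally unimodular, so linear programming duality gives

$$\Pi(s)=\max_{\mu\ge0}\Big\{\sum_js_j\min\{\theta_j,a_j\cdot\mu\}-c\cdot\mu\Big\},$$

where $a_j\cdot\mu=\sum_ia_{ij}\mu_i$. Since $c_i\ge M$, raising $\mu_i$ above $\Theta_i$ does not help. Thus

$$\Pi=\max_{0\le\mu\le\Theta}\{B\cdot\mu+F(\mu)\},\qquad F(\mu)=Z\mu_3+\sum_js_j\min\{\theta_j,a_j\cdot\mu\},$$

where $j$ ranges, from here on, over the through and relay products. Fix their show-ups and a value $|Z|\le M/2$. The function $F$ is concave, and its partial slopes lie in $[-M,M]$.

Let $\hat\mu_i=\Theta_i\mathbf 1\{B_i>0\}$ and $\mathcal R=\Pi-B\cdot\hat\mu-F(\hat\mu)$, so that $0\le\mathcal R\le3M$. Call leg $i$ *critical* if $|B_i|<M$. On a leg that is not critical, $\mu_i=\hat\mu_i$ is optimal. Hence $\mathcal R=0$ if no leg is critical. If only leg $i$ is critical, let $\chi(u)$ be the slope of $F$ in $\mu_i$ at $u$, with the other coordinates fixed at $\hat\mu$. This slope is an integer and is nonincreasing in $u$, so

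$$\mathcal R=\int_0^{\Theta_i}\Big[(B_i+\chi(u))^+-(B_i+\chi(u))\mathbf 1\{B_i>0\}\Big]du.$$

The sum of the integrand over the integers $|B_i|<M$ is $\chi(u)(\chi(u)+1)/2$.

Write $b=\hat\mu_2\in\{0,W\}$. For $i=1$ and $\hat\mu_3=0$, the slope is

$$A_b(u)=\sum_{j\text{ relay}}s_j\mathbf 1\{\theta_j>u\}+\sum_{j\text{ through}}s_j\mathbf 1\{\theta_j>u+b\}.$$

For $i=3$ and $\hat\mu_1=0$, it is

$$D_b(u)=Z+\sum_ja_{3j}s_j\mathbf 1\{\theta_j>u+b\}.$$

Taking the expectation over $B$, we obtain

$$\mathbb E_B\{\mathcal R\}=\sum_b\frac{\pi_b}2\Big[\rho_1\int_0^{\Theta_1}A_b(u)^2du+\rho_3\int_0^1D_b(u)^2du\Big]+o(\gamma).\tag{17}$$

To check the error, recall that $\gamma=XP^{-170}$, $\rho_1M^2=XP^{-143}$ and $\rho_3M^2=XP^{-158}$.

* The event that leg 2 is critical contributes $O(XP^{-198})$.
* The event that leg 1 is critical and $B_3>-M$ contributes $O(XP^{-183})$, by (15) and (16).
* The event that leg 3 is critical and $B_1>-M$ contributes $O(XP^{-188})$.
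* The relative error in (15) contributes $O(XP^{-182})$.
* Replacing $\chi(\chi+1)$ with $\chi^2$ contributes $O(\rho_1M)=o(1)$.

**Fares** Define the targets

$$A_b^*(u)=X\Big[\tfrac12\mathbf 1\{b=0\}\sum_lU_l+\sum_{k<K}\sum_lU_l\mathbf 1\{kW+l\eta>u\}\Big],\qquad D_b^*(u)=\mathbb E\{Z\}+X\sum_{k\ge1}h_k\mathbf 1\{kW>u+b\}.$$

Both lie in $[0,M]$. In (17), write $A_b^2=(A_b-A_b^*)^2+2A_b^*A_b-(A_b^*)^2$, and do the same for $D_b$. Let $\kappa_j\in[0,2\rho_1M]$ be the coefficient of $s_j$ in the resulting linear terms. Let $\bar\theta_j=\mathbb E\{\min\{\theta_j,a_j\cdot\hat\mu\}\}$. Let $\Gamma_j\le N$ be the coefficient of $x_l$ in $\Gamma$ if $j$ is the through product $(0,l)$, and zero otherwise. We set

$$f_j=q\,(\bar\theta_j+\kappa_j-\gamma\Gamma_j/X).$$

This fare is nonnegative, because $\bar\theta_j\ge\eta\Pr\{B_1>0\}\ge\eta M\rho_1/2>\gamma N/X$. It is at most $q\theta_j$, because $\Pr\{\hat\mu=0\}\ge1/4$ gives $\bar\theta_j\le3\theta_j/4$, while $\kappa_j\le\eta/4$.

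The fares cancel the linear terms in the expected cost. Up to a constant and $o(\gamma)$, the expected profit is

$$-\gamma\,\mathbb E\{\Gamma(x)\}-\sum_b\frac{\pi_b}2\,\mathbb E\Big\{\rho_1\int_0^{\Theta_1}(A_b-A_b^*)^2du+\rho_3\int_0^1(D_b-D_b^*)^2du\Big\}.\tag{18}$$

**The Quadratic Terms** We replace $A_b$ and $D_b$ in (18) with their means given the requests and the decisions. The conditional variance of $Z$ contributes a constant, and that of the other show-ups contributes $O(\rho_1M)$.

After this replacement, $\alpha_b=(A_b-A_b^*)/X$ is a step function whose steps have length at least $\eta$. Up to sign, its jump at $kW+l\eta$ is the violation of the first equation in (9) if $b=0$, and of the second if $b=W$. On the top step, $\alpha_0$ is the violation of the first equation in (10), and $\alpha_W=0$.

In the second integral, we discard the points $u$ for which $u+b$ lies in some interval $[kW,kW+L\eta]$. They have measure at most $P^2\eta$ and contribute $O(\rho_3M^2P^2\eta)=O(\gamma/P)$. Let $\nu_k=\sum_{l\in C_k}z_{kl}+\tilde\xi_k-h_k$ and $\bar\nu_k=\sum_{k'=k}^K\nu_{k'}$. When $(k-1)W+L\eta<u+b<kW$, we have

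$$(D_b(u)-D_b^*(u))/X=\bar\nu_k+\sum_{r>K+1-k}\xi_r.$$

If the last sum is not empty, then $\bar\nu_k$ involves only the equations (3) of rounds $r\le K+1-k$. It is therefore determined before any term of that sum is revealed. These terms have mean zero, so the expected square is $\mathbb E\{\bar\nu_k^2\}$ plus a constant that does not depend on the policy.

We have shown that the expected profit is $V_0-\gamma\mathbb E\{\Gamma(x)\}-\mathbb E\{Q\}+o(\gamma)$, with

$$Q=X^2\sum_b\frac{\pi_b}2\Big[\rho_1\int_0^{\Theta_1}\alpha_b(u)^2du+\rho_3(W-L\eta)\sum_{k\le K:\ kW>b}\bar\nu_k^2\Big].$$

The fares and the constants collected in $V_0$ are explicit expressions in binomial probabilities and moments with polynomially many trials. We can therefore compute them in polynomial time.

Each violation in (9) and (10) is either one value of $\alpha_0$, $\alpha_W$ or $\bar\nu$, or the difference of two such values. Each such value is a sum of at most $P$ violations. The largest absolute value thus lies between $\Delta/2$ and $P\Delta$. Using $\pi_b\ge1/3$, $\rho_1\eta=\rho_3$ and $W-L\eta\ge1/(2P)$, we conclude that

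$$\frac{\gamma P^9\Delta^2}{48}=\frac{\rho_3X^2\Delta^2}{48P}\le Q\le\rho_1X^2P^2\Delta^2=\gamma P^{27}\Delta^2.\qquad\square$$
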